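# Significant changes in a fixed field of view: sharp rates for Poisson deconvolution of fluorescence images

Claude

*Autonomous unpublished manuscript*

**Abstract**

A microscope records a bounded part of a specimen, but it also receives light from the rest. This paper asks how accurately the change between two frames can be determined if the field of view stays fixed while the number of pixels grows.

We consider point-spread functions with Fourier transform $(1+|\xi|^2)^{-\gamma}$. If $\gamma$ is not an integer, as for the radial Laplace function, the change is not identifiable at any point. It becomes identifiable once a single disc, however small, is known to be unchanged.

For a circular field of view we determine the exponent of the minimax rate in the uniform norm and construct finite-sample confidence surfaces that attain it. Up to an explicit distance from the unchanged disc, the usual deconvolution rate holds. Beyond that distance the exponent is a conformal invariant of the geometry. It depends neither on the smoothness of the specimen nor on $\gamma$.

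The main tool is a three-circles theorem with optimal exponent for $(1-\Delta)^\gamma$. We also obtain the optimal three-spheres exponent for the fractional Laplacian in every dimension $d\ge2$. It equals Hadamard's exponent outside the geometric mean of the two radii and a ratio of elliptic integrals inside it.

*Key words:* confidence bands, deconvolution, field of view, fractional Laplacian, minimax rates, three-spheres theorem

## 1 Introduction

In live cell imaging one compares successive frames in order to find the places where the specimen has changed. Bissantz, Bissantz and Proksch (n.d.) model a frame by

$$Y\sim\text{Poisson}\big((\psi*f)(x)\big),$$

where $\psi$ is the point-spread function (PSF), and locate changes by uniform confidence surfaces. As in Birke et al. (2010) and Proksch et al. (2015), their asymptotic design covers a square of side $2/a_n$ with $a_n\to0$, so that eventually the whole plane is seen. They assume $1/\mathcal F\psi=P^\gamma$ for a polynomial $P$, and their condition on $a_n$ takes different forms for integer and non-integer $\gamma$. Their data analysis uses the radial Laplace PSF, for which $\gamma=3/2$, and discards a margin of 5% at the edges of the image.

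We ask what can be inferred if the field of view does not grow. The distinction between integer and non-integer $\gamma$ then decides identifiability. For $\gamma=3/2$, a brightening of the whole visible specimen can be cancelled exactly by a change outside, and discarding a margin does not help.

Usually, however, a frame contains a patch that is known not to change, such as a piece of empty cover-slip. We call it a *quiet region*. It carries information about the light entering from outside, and this information can be continued to the rest of the image. The purpose of this paper is to find the exact exponent of that continuation and the resulting statistical rates.

Several lines of earlier work are related. Uniform risk bounds for deconvolution without a restricted window are given by Lounici and Nickl (2011), and algorithms for images with unknown boundaries by Almeida and Figueiredo (2013). The qualitative effects of non-locality are well known (Segal and Goodman (1965), Dipierro et al. (2017)). Logarithmic stability estimates for recovering an exterior source are proved by Rüland and Salo (2020) and García-Ferrero and Rüland (2020). For continuation inside the window, general results on analytic functions give a Hölder estimate with an unspecified exponent (Vessella (1999)). A known subregion is also used in interior tomography, where the problem is reduced to truncated Hilbert transforms on lines (Courdurier et al. (2008), Bertola et al. (2014)).

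Each of the two exponents that appear below is classical in one complex variable. The new analytic fact is that their minimum is the optimal exponent for fractional operators in the plane and, for the fractional Laplacian, in all dimensions $d\ge2$. We are not aware of an earlier determination of this exponent, or of minimax rates for the statistical problem.

Section 2 contains the model and the main results. They are evaluated for the Laplace PSF in Section 3 and discussed in Section 4. Section 5 collects auxiliary results, and all proofs are given in Section 6.

## 2 Statistical modeling and mathematical preliminaries

Let the field of view be an open disc $\Omega\subset\mathbb R^2=\mathbb C$. We observe independent counts

$$Y^t_x\sim\text{Poisson}\big((\psi*f_t)(x)\big),\qquad x\in\Omega\cap n^{-1}\mathbb Z^2,\quad t=0,1. \tag{1}$$

The specimens $f_0,f_1$ are defined on the whole plane. The object of interest is the change $f=f_1-f_0$.

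We write $\mathcal Ff(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $\|f\|_D=\sup_D|f|$. Further, $\mathcal C^s=B^s_{\infty,\infty}(\mathbb R^2)$ is the Hölder–Zygmund space and $B_\rho$ is the closed ball of radius $\rho$ about $0$. Measures are real and signed, and $\|\nu\|$ is the total variation.

### 2.1 Assumptions

**Assumption 1.** $\mathcal F\psi(\xi)=(1+|\xi|^2)^{-\gamma}$ for some $\gamma\ge1$.

Thus $\psi$ is a probability density, and convolution with $\psi$ is inverted by $\Lambda=(1-\Delta)^\gamma$. The degree of ill-posedness is $\beta=2\gamma$. The width of the PSF serves as the unit of length, and the radius of $\Omega$ is arbitrary.

**Assumption 2.** For known $s,L,M>0$ and a known set $E$, the functions $f_0,f_1$ are measurable with values in $[0,M]$, and $f$ belongs to

$$\mathcal H=\{f:\ \|f\|_{\mathcal C^s}\le L,\ f=0\text{ on }E\}.$$

**Assumption 3.** $E\subset\Omega$ is a closed disc of positive radius.

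**Remark 1.** The two discs need not be concentric. There is a Möbius map $b$ that takes $\Omega$ onto the open unit disc and $E$ onto $B_r$ for some $r\in(0,1)$. We measure accuracy on the discs

$$D_\rho=\{z:|b(z)|\le\rho\},\qquad r<\rho<1,$$

which increase from $E=D_r$ to $\Omega$. In the concentric case, $r$ and $\rho$ are radii relative to that of $\Omega$.

### 2.2 Confidence surfaces

We invert a multiresolution test, in the spirit of Davies et al. (2009). Let $\mathcal Q_n$ be the family of non-empty sets of pixels cut out by axis-parallel rectangles, so that $|\mathcal Q_n|=O(n^4)$. Put $\ell_n=\log(2|\mathcal Q_n|/\alpha)$. Let $\hat{\mathcal H}_n$ consist of all $\tilde f\in\mathcal H$ with

$$\Big|\sum_{x\in Q}\big(Y^1_x-Y^0_x-(\psi*\tilde f)(x)\big)\Big|\le2\sqrt{M|Q|\ell_n}+\ell_n\qquad\text{for all }Q\in\mathcal Q_n. \tag{2}$$

The lower and upper surfaces are

$$\hat f^-_n(x)=\inf_{\tilde f\in\hat{\mathcal H}_n}\tilde f(x),\qquad \hat f^+_n(x)=\sup_{\tilde f\in\hat{\mathcal H}_n}\tilde f(x). \tag{3}$$

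Both are set to zero if $\hat{\mathcal H}_n$ is empty. A change at $x$ is declared significant if $0\notin[\hat f_n^-(x),\hat f_n^+(x)]$.

For the true $f$, the sum in (2) is a centered difference of independent Poisson variables, with variance at most $2M|Q|$. Bernstein's inequality and a union bound give, for every $n$,

$$\mathbb P\big(\hat f_n^-\le f\le\hat f_n^+\text{ everywhere}\big)\ge\mathbb P(f\in\hat{\mathcal H}_n)\ge1-\alpha. \tag{4}$$

### 2.3 Theoretical results

The usual rate of uniform convergence is $\varepsilon_n^{\omega_*}$, where

$$\varepsilon_n=\frac{\sqrt{\log n}}n,\qquad \omega_*=\frac{s}{s+\beta+1}.$$

We first consider images without a quiet region.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $E=\emptyset$.*

*(i) If $\gamma\in\mathbb N$, then $\|\hat f_n^+-\hat f_n^-\|_D\le C\varepsilon_n^{\omega_*}$ for every compact $D\subset\Omega$ and fixed $\alpha$.*

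*(ii) If $\gamma\notin\mathbb N$, there are two admissible pairs $(f_0,f_1)$, one with $f\equiv0$ and one with $f>0$ throughout $\Omega$, under which the data have the same distribution for every $n$.*

For $r<\rho<1$ define

$$\omega_0(\rho)=\frac{\int_\rho^1\big((t^2-r^2)(1-t^2)\big)^{-1/2}dt}{\int_r^1\big((t^2-r^2)(1-t^2)\big)^{-1/2}dt},\qquad \omega_1(\rho)=\frac{\log\rho}{\log r},\qquad \omega=\min(\omega_0,\omega_1). \tag{5}$$

The function $\omega$ decreases continuously from 1 to 0. By Lemma 1 below, it equals $\omega_0$ for $\rho\le\sqrt r$ and $\omega_1$ for $\rho\ge\sqrt r$.

Let $\mathrm{Risk}_n(\rho)=\inf_{\hat f}\sup\mathbb E\|\hat f-f\|_{D_\rho}$, where the supremum is over all pairs satisfying Assumption 2. For fixed $\alpha\in(0,1/4]$, consider all pairs of surfaces that enclose $f$ on $D_\rho$ with probability at least $1-\alpha$, uniformly under Assumption 2. Let $\mathrm{Width}_n(\rho)$ be the infimum of their worst-case expected maximal widths on $D_\rho$. The following is our main result.

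**Theorem 2.** *Let Assumptions 1–3 hold, let $\gamma\notin\mathbb N$ and let $r<\rho<1$.*

*(i) For every $\kappa>0$ there is a constant $C$ such that, for all large $n$, all $\alpha\ge1/n$ and all data,*

$$\|\hat f_n^+-\hat f_n^-\|_{D_\rho}\le C\big(\varepsilon_n^{\omega_*}+\varepsilon_n^{\omega(\rho)-\kappa}\big).$$

*(ii) If $\omega(\rho)>\omega_*$, then $\mathrm{Risk}_n(\rho)$ and $\mathrm{Width}_n(\rho)$ are of exact order $\varepsilon_n^{\omega_*}$.*

*(iii) If $\omega(\rho)\le\omega_*$, then both are equal to $n^{-\omega(\rho)+o(1)}$.*

**Remark 2.** The surfaces (3) do not depend on $\rho$, so they attain the optimal exponent on all discs $D_\rho$ at once. The lower bound in (ii) remains valid if all pixels of $n^{-1}\mathbb Z^2$ are observed. In that range, seeing the entire plane would therefore not improve the rate.

### 2.4 Three-circles theorems

If $u$ is the unobserved part of the blurred image, its contribution to the reconstruction is $\Lambda u$. The next theorem says how large this contribution can be on $D_\rho$ if it is small on $E$.

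**Theorem 3.** *Let Assumptions 1 and 3 hold, let $\gamma\notin\mathbb N$ and let $r<\rho<1$. As $\varepsilon\to0$,*

$$\sup\big\{\|\Lambda u\|_{D_\rho}:\ \|u\|_\infty\le1,\ u=0\text{ on }\Omega,\ \|\Lambda u\|_E\le\varepsilon\big\}=\varepsilon^{\omega(\rho)+o(1)}.$$

The central part of the proof works in any dimension and also gives the following result.

**Theorem 4.** *Let $d\ge2$, $0<\sigma<1$ and $0<r<\rho<1$. As $\varepsilon\to0$,*

$$\sup\big\{\|v\|_{B_\rho}:\ \|v\|_{\mathbb R^d}\le1,\ (-\Delta)^\sigma v=0\text{ in }\{|x|<1\},\ \|v\|_{B_r}\le\varepsilon\big\}=\varepsilon^{\omega(\rho)+o(1)}.$$

**Remark 3.** For ordinary harmonic functions the optimal exponent is Hadamard's $\omega_1$ for all $\rho$. Smallness thus propagates strictly worse for $\sigma$-harmonic functions when $r<\rho<\sqrt r$, and with the same exponent when $\rho\ge\sqrt r$. The exponent depends neither on $\sigma$ nor on $d$.

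## 3 Results for the Laplace point-spread function

Let $\rho_*$ solve $\omega(\rho_*)=\omega_*$. By Theorem 2 the usual rate holds for $\rho<\rho_*$ and fails by a power of $n$ for $\rho>\rho_*$. If $s\le\beta+1$, then $\omega_*\le1/2$, and hence

$$\rho_*=r^{s/(s+\beta+1)}.$$

For $\psi(x)=e^{-|x|}/(2\pi)$ we have $\beta=3$. With $s=2$ this gives $\omega_*=1/3$ and $\rho_*=r^{1/3}$. For example, a central quiet disc with $r=1/8$ occupies 1.6% of the field of view, and it secures the usual rate inside the central quarter of the area. The minimax exponents for this configuration are as follows.

| $\rho$ | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| $\min\{\omega_*,\omega(\rho)\}$ | 0.333 | 0.333 | 0.246 | 0.172 | 0.107 | 0.051 |

The last four entries do not improve under any stronger smoothness assumption $s>2$.

## 4 Discussion

For non-integer $\gamma$, the attainable exponent is governed by the position of the region of interest relative to both the edge and the quiet region. This suggests placing the field of view so that an unchanged patch lies next to the structure under study.

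The results are asymptotic. The kernel of $\Lambda$ decays exponentially, so the effect of exterior light is small in absolute terms at points many PSF widths from the edge. It matters near the edge, in small fields of view and at high photon counts.

We do not determine the factor $n^{o(1)}$ in Theorem 2(iii). For non-circular $\Omega$ or $E$, inscribed and circumscribed discs give bounds, but we do not know the exact exponent. The surfaces (3) require $s$, $L$, $M$ and $E$ to be known.

## 5 Auxiliary results

From here on, $\kappa>0$ is small. The constants $c,C$ may depend on $\kappa$ and on the fixed parameters. They do not depend on $n$, $\varepsilon$, running indices, or the functions and measures being estimated.

**Lemma 1.** *Let $S=(-\infty,-1]\cup[1,\infty)$ and $G=\mathbb C\setminus([-r,r]\cup S)$. Then $\omega_0$ extends to the bounded harmonic function on $G$ with boundary values 1 on $[-r,r]$ and 0 on $S$. This function equals $1/2$ on the circle $|t|=\sqrt r$. Moreover, $\omega_0<\omega_1$ on $(r,\sqrt r)$ and $\omega_0>\omega_1$ on $(\sqrt r,1)$.*

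**Lemma 2.** *For every $\kappa>0$ there are $\delta\in(0,1)$ and $C$ with the following property. Let $W$ be holomorphic and bounded by 1 on $\{|t|<1/\delta\}\setminus[1,\infty)$, with real Taylor coefficients $w_j$ at 0. Let $X$ be a random variable with values in $[0,1]$. Then for every $N$ there is a measure $\nu$ on $[\delta,1]$ with*

$$\|\nu\|\le Ce^{\kappa N},\qquad\int x^jd\nu(x)=w_j\,\mathbb EX^j\quad(0\le j\le N).$$

For $d\ge2$, $a\ge d/2$ and a measure $\nu$ on $B_1\subset\mathbb R^d$, put

$$U^\nu(x)=\int\big(1-2x\cdot\eta+|x|^2|\eta|^2\big)^{-a}d\nu(\eta),\qquad|x|<1.$$

After inversion in the unit sphere, these are the Riesz potentials of exterior sources.

**Lemma 3.** *Let $0<r<\rho<1$ and $\kappa>0$.*

*(i) If $\|\nu\|\le1$ and $\|U^\nu\|_{B_r}\le\varepsilon\le1$, then $\|U^\nu\|_{B_\rho}\le C\varepsilon^{\omega(\rho)-\kappa}$.*

*(ii) For every small $\varepsilon$ there is a measure $\nu$ on $\{c\le|\eta|\le1\}$ with $\|\nu\|\le1$, $\|U^\nu\|_{B_r}\le\varepsilon$ and $\|U^\nu\|_{B_\rho}\ge c\varepsilon^{\omega(\rho)+\kappa}$.*

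The next two lemmas connect these potentials with $\Lambda$. In both, $d=2$, $\gamma\notin\mathbb N$, $a=1+\gamma$ and $0\in\Omega$. We normalize the modified Bessel functions by

$$\mathcal I_p(t)=\sum_{j\ge0}\frac{(t^2/4)^j}{j!\,(p+1)_j},\qquad\mathcal K_p(t)=\frac1{\Gamma(p)}\int_0^\infty e^{-x-t^2/(4x)}x^{p-1}dx,$$

where $(\cdot)_j$ is the rising factorial. Put

$$k(z)=|z|^{-2a}\mathcal K_a(|z|),\qquad\mathcal R\mu(z)=\int|z-y|^{-2a}d\mu(y).$$

We use an operator of the type introduced by Vekua (1967),

$$TF(z)=F(z)+\int_0^1F(\tau z)\,\tau^a\sum_{j\ge1}\frac{(|z|^2/4)^j(1-\tau)^{j-1}}{j!\,(j-1)!}\,d\tau .$$

By the beta integral,

$$TF(z)=\mathcal I_{a+m}(|z|)F(z)\quad\text{if $F$ is homogeneous of degree }m. \tag{6}$$

For a measure $\mu$ on $\Omega^c$, let $V\mu$ be the image of $H(\tau,|y|)\,d\tau\,d\mu(y)$, $\tau>1$, under $(\tau,y)\mapsto\tau y$. Here

$$H(\tau,t)=\tau^a\,\partial_\tau J_0\big(t\sqrt{\tau-1}\big),$$

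with $J_0$ the Bessel function. Since $\Omega$ is convex and contains 0, the measure $V\mu$ is again carried by $\Omega^c$.

**Lemma 4.**

*(i) If $u$ is bounded and vanishes on an open set, then $\Lambda u=c_\gamma\,k*u$ on that set, where $c_\gamma\ne0$.*

*(ii) If $\mu$ is carried by $\Omega^c$ and $\|\mu\|_*:=\int|y|^{1-2a}d|\mu|<\infty$, then*

$$\int|y|^{-2a}\,d(|\mu|+|V\mu|)\le C\|\mu\|_*,\qquad k*\mu=T\mathcal R(\mu+V\mu)\quad\text{on }\Omega.$$

*(iii) If $D\subset\Omega$ is a closed disc containing 0 and $F$ is continuous, then $c\|F\|_D\le\|TF\|_D\le C\|F\|_D$.*

*(iv) Let $R>\operatorname{diam}\Omega$ and $A_R=B_R\setminus\Omega$. For every finite measure $\mu_0$ on $A_R$ there is a measure $\mu$ on $A_R$ with $\|\mu\|\le C_R\|\mu_0\|$ and $\mu+V\mu=\mu_0$ on $A_R$.*

For a series $F=\sum e_{jl}z^j\bar z^l$, write $\|F\|_{[R]}=\sum|e_{jl}|R^{j+l}$. This norm is submultiplicative.

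**Lemma 5.** *For every $\kappa>0$ there is $R_0>\operatorname{diam}\Omega$ with the following property. If $F$ is real-valued, $\|F\|_{[R_0]}\le1$ and $0<\varepsilon<1$, then there is a function $u$ vanishing on $\Omega$ with*

$$\|u\|_\infty\le C\varepsilon^{-\kappa},\qquad\|k*u-F\|_\Omega\le C\varepsilon.$$

The last lemma concerns the observed part of the image and holds for every $\gamma\ge1$.

**Lemma 6.** *Let $\chi\in C_c^\infty(\Omega)$, $\|f\|_{\mathcal C^s}\le1$, $g=\psi*f$ and $0<\varepsilon\le1$. Suppose that $|\int_Qg|\le\varepsilon\operatorname{diam}Q$ for all axis-parallel rectangles $Q\subset\Omega$. Then $v=\Lambda(\chi g)$ satisfies*

$$\|v\|_{\mathcal C^{-1-\beta}}\le C\varepsilon,\qquad\|v\|_\infty\le C\varepsilon^{\omega_*}.$$

## References

Almeida, M. S. C. and Figueiredo, M. A. T. (2013). Deconvolving images with unknown boundaries using the alternating direction method of multipliers. arXiv:1210.2687.

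Bertola, M., Katsevich, A., and Tovbis, A. (2014). On Sobolev instability of the interior problem of tomography. arXiv:1403.1775.

Birke, M., Bissantz, N., and Holzmann, H. (2010). Confidence bands for inverse regression models. *Inverse Problems*, 26:115020.

Bissantz, K., Bissantz, N., and Proksch, K. (n.d.). Monitoring of significant changes over time in fluorescence microscopy imaging of living cells. Manuscript.

Courdurier, M., Noo, F., Defrise, M., and Kudo, H. (2008). Solving the interior problem of computed tomography using a priori knowledge. *Inverse Problems*, 24:065001.

Davies, P. L., Kovac, A., and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.*, 37:2597–2625.

Dipierro, S., Savin, O., and Valdinoci, E. (2017). All functions are locally $s$-harmonic up to a small error. *J. Eur. Math. Soc.*, 19:957–966.

Frank, R. L. and Lieb, E. H. (2010). Inversion positivity and the sharp Hardy–Littlewood–Sobolev inequality. *Calc. Var. Partial Differential Equations*, 39:85–99.

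García-Ferrero, M. Á. and Rüland, A. (2020). On two methods for quantitative unique continuation results for some nonlocal operators. arXiv:2003.06402.

Landkof, N. S. (1972). *Foundations of Modern Potential Theory*. Springer.

Lounici, K. and Nickl, R. (2011). Global uniform risk bounds for wavelet deconvolution estimators. *Ann. Statist.*, 39:201–231.

Olver, F. W. J. et al., editors (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Rüland, A. and Salo, M. (2020). The fractional Calderón problem: low regularity and stability. *Nonlinear Anal.*, 193:111529.

Segal, I. E. and Goodman, R. W. (1965). Anti-locality of certain Lorentz-invariant operators. *J. Math. Mech.*, 14:629–638.

Triebel, H. (1983). *Theory of Function Spaces*. Birkhäuser.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vekua, I. N. (1967). *New Methods for Solving Elliptic Equations*. North-Holland.

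Vessella, S. (1999). A continuous dependence result in the analytic continuation problem. *Forum Math.*, 11:695–703.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd edition. Cambridge University Press.

## 6 Proofs

We use the following standard facts (Triebel (1983)). With Littlewood–Paley blocks $\Delta_j$, one has $\|v\|_{\mathcal C^t}=\sup_{j\ge0}2^{jt}\|\Delta_jv\|_\infty$. For every real $t$, the map $\Lambda:\mathcal C^{t+\beta}\to\mathcal C^t$ is an isomorphism, and multiplication by a test function is bounded on $\mathcal C^t$.

A *mollifier of order $m$* is a function $\varphi\in C_c^\infty$ with integral 1 whose moments of orders $1,\dots,m-1$ vanish. We write $\varphi_h=h^{-d}\varphi(\cdot/h)$. For $t>0$ and $h\le1$ one has $\|v*\varphi_h\|_\infty\le Ch^{-t}\|v\|_{\mathcal C^{-t}}$.

### 6.1 Proofs of the main results

#### Proof of Theorem 3

Place the origin at $b^{-1}(0)\in E$. Then $b(z)=b'(0)z/(1+\lambda z)$ for some $\lambda\in\mathbb C$, and $|1+\lambda z|$ is bounded above and away from zero on $\Omega$. A direct calculation gives

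$$1-z/y=(1+\lambda z)\big(1-b(z)/b(y)\big).$$

The map $y\mapsto1/\overline{b(y)}$ is a homeomorphism of $\Omega^c\cup\{\infty\}$ onto $B_1$. If it carries $\tilde\nu$ to $\nu$, then

$$\int|1-z/y|^{-2a}d\tilde\nu(y)=|1+\lambda z|^{-2a}\,U^\nu(b(z)),\qquad z\in\Omega. \tag{7}$$

**Step 1: The upper bound.** Let $u$ be as in the theorem and $\mu=u\,dy$. Since $2a-1>2$, we have $\|\mu\|_*\le C$. By Lemma 4(i) and (ii), $\Lambda u=c_\gamma TF$ on $\Omega$, where $F$ has the form (7) with $\|\nu\|\le C$. Lemma 4(iii) gives $\|F\|_{D_r}\le C\varepsilon$. Lemma 3(i) and a second use of Lemma 4(iii) give

$$\|\Lambda u\|_{D_\rho}\le C\varepsilon^{\omega(\rho)-\kappa}. \tag{8}$$

**Step 2: Transfer of the extremal potentials.** Take $\nu$ from Lemma 3(ii), and let $F$ be the function (7). By Lemma 4(iii),

$$\|TF\|_{D_r}\le C\varepsilon,\qquad\|TF\|_{D_\rho}\ge c\varepsilon^{\omega(\rho)+\kappa}.$$

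Let $R=2R_0$, with $R_0$ from Lemma 5. Apply Lemma 4(iv) to the restriction $\mu_0$ of $|y|^{2a}\tilde\nu$ to $A_R$. The resulting measure $\mu$ has $\|\mu\|\le C$, and

$$F(z)-\mathcal R(\mu+V\mu)(z)=\int_{R<|y|\le\infty}|1-z/y|^{-2a}d\nu_1(y),\qquad\|\nu_1\|\le C.$$

By the binomial series, the integrand has norm at most $4^a$ in $\|\cdot\|_{[R_0]}$. By (6), $T$ increases this norm by a factor of at most $e^{R_0^2/4}$. Hence, on $\Omega$, the function $TF-k*\mu$ is a series of bounded norm.

Approximate this series by Lemma 5 and add the resulting density to $\mu$. We obtain a measure $\mu'$ on $\Omega^c$ with $k*\mu'=TF+O(\varepsilon)$ on $\Omega$. Since $\omega(\rho)+\kappa<1$, for small $\varepsilon$ we have

$$\sup_x|\mu'|(x+B_1)\le C\varepsilon^{-\kappa},\qquad\|k*\mu'\|_{D_r}\le C\varepsilon,\qquad\|k*\mu'\|_{D_\rho}\ge c\varepsilon^{\omega(\rho)+\kappa}.$$

**Step 3: Smoothing.** Choose $\theta>1$ so close to 1 that $D_\theta$ is a disc, $\rho/\theta>r$ and $\omega(\rho/\theta)\le\omega(\rho)+\kappa$. Apply Step 2 with $b/\theta$ in place of $b$, the same $r$, and $\rho/\theta$ in place of $\rho$. Then $\mu'$ vanishes in the interior of $D_\theta$, and $w=k*\mu'$ satisfies

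$$\|w\|_{D_{\theta r}}\le C\varepsilon,\qquad\|w\|_{D_\rho}\ge c\varepsilon^{\omega(\rho)+2\kappa}.$$

Every derivative of $w$ is $O(\varepsilon^{-\kappa})$ on a fixed neighborhood of $\overline\Omega$, because the derivatives of $k$ decay exponentially.

Let $h=\varepsilon^\kappa$, let $\varphi$ be a mollifier of order $m\ge1+1/\kappa$, and put $u=\mu'*\varphi_h$. For small $\varepsilon$ the function $u$ vanishes on $\Omega$. There, by Taylor's formula, $k*u=w*\varphi_h=w+O(\varepsilon)$. For any fixed integer $\ell$ and $r<r'<\theta r$,

$$\|u\|_{C^\ell(\mathbb R^2)}\le C\varepsilon^{-(\ell+3)\kappa},\qquad\|k*u\|_{D_{r'}}\le C\varepsilon.$$

Multiply $u$ by $c\varepsilon^{(\ell+3)\kappa}$ and rename $\kappa$. We have shown that for all $\ell$ and $\kappa$ there is $r'>r$ such that, for every small $\varepsilon$, some $u$ vanishing on $\Omega$ satisfies

$$\|u\|_{C^\ell(\mathbb R^2)}\le1,\qquad\|\Lambda u\|_{D_{r'}}\le\varepsilon,\qquad\|\Lambda u\|_{D_\rho}\ge c\varepsilon^{\omega(\rho)+\kappa}. \tag{9}$$

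Together, (8) and (9) prove the theorem. □

#### Proof of Theorem 4

A bounded function is $\sigma$-harmonic in the unit ball if and only if it satisfies M. Riesz's Poisson formula (Landkof (1972), Chapter I),

$$v(x)=c_{d,\sigma}\int_{|y|>1}\Big(\frac{1-|x|^2}{|y|^2-1}\Big)^\sigma\frac{v(y)}{|x-y|^d}\,dy,\qquad|x|<1.$$

The kernel has integral 1. Substituting $\eta=y/|y|^2$ shows that $v=(1-|x|^2)^\sigma U^\nu$, with $a=d/2$ and $\|\nu\|\le\|v\|_\infty$. The upper bound follows from Lemma 3(i).

The potentials in Lemma 3(ii) have the form $\int|x-y|^{-d}d\mu(y)$, where $\|\mu\|\le C$ and $\mu$ is carried by $\{1\le|y|\le C\}$. Take such a potential for the radius $\rho/\theta$, dilate it by $\theta>1$, and mollify and rescale as in Step 3. This gives a function $u$ with $|u|\le1$, supported in a fixed compact subset of $\{|y|>1\}$. Its potential has modulus at most $\varepsilon$ on $B_r$, and at least $c\varepsilon^{\omega(\rho)+\kappa}$ somewhere on $B_\rho$. The exterior values $v(y)=c(|y|^2-1)^\sigma u(y)$ give the lower bound. □

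#### Proof of Theorem 2

**Step 1: From pixel sums to integrals.** Let $f$ now be the difference of two elements of $\hat{\mathcal H}_n$, and put $g=\psi*f$ and $\varepsilon=\varepsilon_n$. Then $f=0$ on $E$ and $\|g\|_{\mathcal C^{s+\beta}}\le C$. In particular, $g$ is bounded and Lipschitz.

Let $Q\subset\Omega$ be an axis-parallel rectangle of diameter $t$. If $t\le\varepsilon$, then $|\int_Qg|\le Ct^2\le C\varepsilon t$. If $t>\varepsilon$, then $Q$ contains at most $Cn^2t^2$ pixels, and the Riemann sum of $g$ over $Q$ has error at most $Ct/n$. Since $\ell_n\le C\log n$, (2) gives

$$\Big|\int_Qg\Big|\le C\Big(\frac tn+\frac{nt\sqrt{\log n}+\log n}{n^2}\Big)\le C\varepsilon t.$$

Thus Lemma 6 applies to a fixed multiple of $f$.

**Step 2: The upper bounds.** Fix $\theta\in(\rho,1)$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $D_\theta$. Write

$$f=v+w,\qquad v=\Lambda(\chi g),\qquad w=\Lambda\big((1-\chi)g\big). \tag{10}$$

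Lemma 6 gives $\|v\|_\infty\le C\varepsilon^{\omega_*}$.

By Lemma 4(i), each derivative of $w$ is bounded by a constant on $E$. Also $w=-v$ on $E$. For a mollifier of order $m$ and small $h$, it follows that

$$\|w\|_{D_{\theta r}}\le\|v*\varphi_h\|_\infty+Ch^m\le C\varepsilon h^{-1-\beta}+Ch^m.$$

With $h=\varepsilon^{\kappa/(1+\beta)}$ and $m$ large, this is at most $C\varepsilon^{1-\kappa}$.

The function $(1-\chi)g$ is bounded and vanishes on $D_\theta$. So (8), applied with $b/\theta$ in place of $b$, yields

$$\|w\|_{D_\rho}\le C\varepsilon^{(1-\kappa)(\omega(\rho/\theta)-\kappa)}.$$

The exponent tends to $\omega(\rho)$ as $\theta\to1$ and $\kappa\to0$. This proves (i).

With (4), it also proves the upper bounds for $\mathrm{Width}_n$. For $\mathrm{Risk}_n$, use the midpoint of the surfaces with $\alpha=1/n$. The midpoint is uniformly bounded, so failure of coverage contributes $O(1/n)$.

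**Step 3: A change hidden by exterior light.** For the lower bounds we take $f_0=M/2$ and $f_1=M/2+f$, with $f\in\mathcal H$ and $|f|\le M/2$. Denote the law of the data by $\mathbb P_f$. The Kullback–Leibler divergence satisfies

$$\mathrm{KL}(\mathbb P_f,\mathbb P_0)\le\frac2M\sum_x(\psi*f)(x)^2, \tag{11}$$

where the sum is over the observed pixels.

Take $u$ from (9) with $\ell>s+\beta$ and $\varepsilon=1/n$. Let $\chi_E$ be smooth with values in $[0,1]$, equal to 1 on $E$ and supported in $D_{r'}$. Put

$$f=c_0(1-\chi_E)\Lambda u.$$

For a small constant $c_0$ this change is admissible, and $\|f\|_{D_\rho}\ge cn^{-\omega(\rho)-\kappa}$. On $\Omega$ we have $u=0$, so

$$|\psi*f|=c_0\,|\psi*(\chi_E\Lambda u)|\le c_0/n.$$

By (11) the divergence is at most $Cc_0^2$. For small $c_0$, the total variation distance between $\mathbb P_f$ and $\mathbb P_0$ is therefore at most $1/3$. Under one of these two laws, any estimator has error at least $\|f\|_{D_\rho}/2$ with probability at least $1/3$.

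**Step 4: Local changes.** Let $\phi=\Delta^m\phi_0$, where $0\ne\phi_0\in C_c^\infty$ and $2m\ge\beta$. Put $h=\varepsilon_n^{1/(s+\beta+1)}$. There are at least $ch^{-2}$ translates $f$ of $c_0h^s\phi(\cdot/h)$ with disjoint supports in $D_\rho\setminus E$. They are admissible for small $c_0$.

For $g=\psi*f$, Plancherel's identity and $\mathcal F\psi(\xi)\le|\xi|^{-\beta}$ give

$$\|g\|_2^2+h^4\|\nabla^2g\|_2^2\le Cc_0^2h^{2(s+\beta+1)}.$$

Apply the Sobolev inequality on each grid cell and use $h\ge1/n$. Then

$$\sum_{x\in n^{-1}\mathbb Z^2}g(x)^2\le C\big(n^2\|g\|_2^2+n^{-2}\|\nabla^2g\|_2^2\big)\le Cc_0^2\log n.$$

The logarithm of the number of translates is at least $c\log n$. For small $c_0$, (11) and Fano's lemma (Tsybakov (2009), Chapter 2) apply. Under one of the translates, any estimator has error at least $ch^s=c\varepsilon_n^{\omega_*}$ with probability at least $1/3$.

**Step 5: Combining the bounds.** Steps 3 and 4 give

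$$\mathrm{Risk}_n(\rho)\ge c\max\big(\varepsilon_n^{\omega_*},\,n^{-\omega(\rho)-\kappa}\big).$$

Applied to the midpoint of any valid pair of surfaces, they show that its width is at least of the same order, with probability at least $1/3-\alpha>0$ under some admissible law. This proves (ii) and (iii). □

#### Proof of Theorem 1

(i) Step 1 of the preceding proof does not use $E$ or the condition $\gamma\notin\mathbb N$. In (10), choose $\chi=1$ near $D$. Since $\Lambda$ is now a differential operator, $w=0$ on $D$, and Lemma 6 gives the claim.

(ii) Take a non-zero $u\in C_c^\infty$ with $u\ge0$, supported outside $\overline\Omega$. Put $f=c_0\Lambda u/c_\gamma$ with $c_0>0$ small. This is a Schwartz function, and it is positive on $\Omega$ by Lemma 4(i). Moreover, $\psi*f=c_0u/c_\gamma$ vanishes on $\Omega$. The pairs $(M/2,M/2)$ and $(M/2,M/2+f)$ have the required properties. □

### 6.2 Proofs of the auxiliary results

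#### Proof of Lemma 1

The Schwarz–Christoffel integral $\int_0^t((r^2-x^2)(1-x^2))^{-1/2}dx$ maps the upper half-plane onto a rectangle. The bottom side corresponds to $[-r,r]$ and the top side to $S\cup\{\infty\}$. Take the affine function of the height that is 1 at the bottom and 0 at the top. Its normal derivative vanishes on the vertical sides, so its pull-back extends by reflection to a harmonic function on $G$. On $(r,1)$ it is given by (5).

The inversion $t\mapsto r/\bar t$ interchanges the two boundary components of $G$. Hence $\omega_0(r/\bar t)=1-\omega_0(t)$, which gives the value $1/2$ on $|t|=\sqrt r$.

As a function of $\log\rho$, $\omega_0$ has derivative $-c(1+r^2-\rho^2-r^2/\rho^2)^{-1/2}$. It is therefore strictly convex for $\rho<\sqrt r$ and strictly concave for $\rho>\sqrt r$. The function $\omega_1$ is linear in $\log\rho$ and agrees with $\omega_0$ at $r$, $\sqrt r$ and 1. □

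#### Proof of Lemma 2

The domain of $W$ is star-shaped about 0. Replacing $W(t)$ by $\mathbb EW(Xt)$, we may assume $X=1$.

The function $W(1/x)$ is holomorphic and bounded by 1 outside $[0,1]\cup\{|x|\le\delta\}$. Let $\mathcal E$ be the ellipse with foci $\delta$ and 1 whose semi-axes have sum $e^\kappa(1-\delta)/2$. For small $\delta$ it surrounds that set. For a real polynomial $p=\sum_{j\le N}p_jx^j$, Cauchy's formula and Bernstein's bound for polynomials on ellipses give

$$\Big|\sum_{j\le N}p_jw_j\Big|=\Big|\frac1{2\pi i}\oint_{\mathcal E}p(x)W(1/x)\frac{dx}x\Big|\le Ce^{\kappa N}\|p\|_{[\delta,1]}.$$

By the Hahn–Banach theorem, this functional extends to $C[\delta,1]$ with the same bound. Let $\nu$ be its representing measure. □

#### Proof of Lemma 3

The kernel of $U^\nu$ equals $\sum_mZ_m(x,\eta)$, where $Z_m(x,\eta)=|x|^m|\eta|^mC_m^a(\cos\angle(x,\eta))$ and $C^a_m$ is the Gegenbauer polynomial. Let $P_l$ be the reproducing kernel of the spherical harmonics of degree $l$, with respect to normalized surface measure. Gegenbauer's connection formula (Olver et al. (2010), 18.18.16) reads

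$$Z_m(x,\eta)=|x|^m|\eta|^m\sum_{l+2j=m}c_{l,j}\,P_l\Big(\frac x{|x|},\frac\eta{|\eta|}\Big),\qquad c_{l,j}=\frac{(a)_{l+j}}{(d/2)_{l+j}}\,\frac{(a-d/2+1)_j}{j!}. \tag{12}$$

For $d=2$ this follows by multiplying two binomial series. Since $a\ge d/2$, we have $1\le c_{l,j}\le C(1+l+j)^C$. In particular, $Z_m$ is a positive semidefinite kernel on $B_1$. It is bounded there by $p_m=(2a)_m/m!\ge1$, which grows polynomially in $m$.

(i) We pair the potential with its own source. This is a form of inversion positivity (cf. Frank and Lieb (2010)), and a similar pairing occurs in Lemma 2.4 of García-Ferrero and Rüland (2020). With $q_m=\iint Z_m\,d\nu\,d\nu\ge0$, we have

$$\sum_mr^mq_m=\int U^\nu(r\eta)\,d\nu(\eta)\le\varepsilon.$$

Hence $q_m\le\varepsilon r^{-m}$ for every $m$.

Fix a unit vector $e$ and put $u_m=\int Z_m(e,\eta)\,d\nu(\eta)$. Then $|u_m|\le p_m$, and the Cauchy–Schwarz inequality for $Z_m$ gives $u_m^2\le p_mq_m$. Therefore

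$$|u_m|\le p_m(\varepsilon r^{-m})^\tau\qquad\text{for all }0\le\tau\le1/2.$$

The function $F(t)=\sum u_mt^m$ is holomorphic in the unit disc and equals $U^\nu(te)$ for real $t$. For $\sqrt r\le\rho'<1$, take $\tau=\omega_1(\rho')-\kappa$. Then $\rho'r^{-\tau}=r^\kappa<1$, so

$$|F(t)|\le C\varepsilon^{\omega_1(\rho')-\kappa}\qquad\text{for complex }|t|\le\rho'. \tag{13}$$

This proves (i) for $\rho\ge\sqrt r$.

For $\rho<\sqrt r$, consider the subharmonic function

$$\log|F|-(\omega_0-\kappa)\log\varepsilon\qquad\text{on }\{|t|<\sqrt r\}\setminus[-r,r].$$

On the slit it is at most 0, because $|F|\le\varepsilon$ there. On the circle it is at most $C$, by (13) with $\rho'=\sqrt r$ and Lemma 1. The maximum principle gives $|F(t)|\le C\varepsilon^{\omega_0(t)-\kappa}$. Since $\omega_0$ decreases on $(r,1)$, (i) follows.

(ii) For $i=0$ and $i=1$ we construct a measure with

$$\|\nu\|\le C\varepsilon^{-\kappa},\qquad\|U^\nu\|_{B_r}\le C\varepsilon^{1-\kappa},\qquad\|U^\nu\|_{B_\rho}\ge c\varepsilon^{\omega_i(\rho)}. \tag{14}$$

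Division by $C\varepsilon^{-\kappa}$ then proves the claim.

*The exponent $\omega_1$.* Choose $l$ with $r^l\le\varepsilon<r^{l-1}$. Let $\nu$ have density $\operatorname{Re}(\eta_1+i\eta_2)^l$ with respect to normalized measure on the unit sphere. By (12),

$$U^\nu(x)=\operatorname{Re}(x_1+ix_2)^l\sum_jc_{l,j}|x|^{2j}.$$

This is $O(l^Cr^l)$ on $B_r$. At $(\rho,0,\dots,0)$ it is at least $\rho^l\ge r\varepsilon^{\omega_1(\rho)}$. Hence (14) holds.

*The exponent $\omega_0$.* Map the ring domain $G$ conformally by $\Phi$ onto $\{q<|\zeta|<1\}$, with $[-r,r]$ corresponding to the inner circle and $\Phi(\rho)>0$. Then $|\Phi|=q^{\omega_0}$. Uniqueness of such maps up to rotation gives $\Phi(\bar t)=\overline{\Phi(t)}$ and $\Phi(-t)^2=\Phi(t)^2$.

Choose $l$ with $q^{2l}\le\varepsilon<q^{2l-2}$ and consider the Chebyshev-type function

$$\Phi(t)^{2l}+\big(q^2/\Phi(t)\big)^{2l}.$$

Its limits from the two sides of $[-r,r]$ both equal $2\operatorname{Re}\Phi^{2l}$. By Morera's theorem it is holomorphic on $\mathbb C\setminus S$. Being even, it equals $W(t^2)$, where $W$ is holomorphic on $\mathbb C\setminus[1,\infty)$ and has real Taylor coefficients. Moreover,

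$$|W|\le2,\qquad\|W\|_{[0,r^2]}\le2\varepsilon,\qquad W(\rho^2)\ge q^2\varepsilon^{\omega_0(\rho)}.$$

We have $1/c_{0,j}=\mathbb EX^j$, where $X$ is the product of independent Beta$(d/2,a-d/2)$ and Beta$(1,a-d/2)$ variables, and $X=1$ if $a=d/2$. Let $N=\lceil\log\varepsilon/\log\rho\rceil$. Apply Lemma 2 with $\kappa\log(1/\rho)$ in place of $\kappa$. It gives a measure on $[\delta,1]$ of norm at most $C\varepsilon^{-\kappa}$, with moments $w_j/c_{0,j}$ for $j\le N$.

Let $\nu$ be the rotation invariant measure whose image under $\eta\mapsto|\eta|^2$ is this measure. By (12),

$$U^\nu(x)=\sum_jc_{0,j}|x|^{2j}\int|\eta|^{2j}d\nu(\eta).$$

The terms with $j\le N$ agree with those of $W(|x|^2)$, and $|w_j|\le2$ for all $j$. Hence, on $B_\rho$,

$$|U^\nu(x)-W(|x|^2)|\le CN^C\varepsilon^{-\kappa}\rho^{2N}\le C\varepsilon.$$

Since $\omega_0(\rho)<1$, (14) follows for small $\varepsilon$. □

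#### Proof of Lemma 4

(i) The distribution $\mathcal F^{-1}(1+|\xi|^2)^{-\zeta}$ is entire in $\zeta$. For $\operatorname{Re}\zeta>0$ it equals

$$\frac1{4\pi\Gamma(\zeta)}\int_0^\infty e^{-t-|z|^2/(4t)}t^{\zeta-2}dt.$$

Away from the origin this identity extends to all $\zeta$. Put $\zeta=-\gamma$ and substitute $x=|z|^2/(4t)$. The result is $c_\gamma k(z)$, with $c_\gamma=4^\gamma\Gamma(a)/(\pi\Gamma(-\gamma))\ne0$.

(ii) From $|J_0'(x)|\le\min(1,x/2)$ we get

$$|H(\tau,t)|\le\tau^a\min\Big(\frac t{2\sqrt{\tau-1}},\frac{t^2}4\Big). \tag{15}$$

Thus $\int_1^\infty|\tau y|^{-2a}|H(\tau,|y|)|\,d\tau\le C|y|^{1-2a}$. Since $|y|\ge c$ on $\Omega^c$, the inequality follows.

For the identity we use, for $p\ge a$,

$$\mathcal K_p(t)=p\int_1^\infty J_0(t\sqrt{\tau-1})\,\tau^{-p-1}d\tau=1+\int_1^\infty\tau^{-p-a}H(\tau,t)\,d\tau. \tag{16}$$

To obtain the first equality, insert $\tau^{-p-1}=\Gamma(p+1)^{-1}\int_0^\infty e^{-\tau x}x^pdx$ and use $\int_0^\infty J_0(t\sqrt y)e^{-xy}dy=x^{-1}e^{-t^2/(4x)}$. The second equality is an integration by parts.

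Let $h_m(z,y)=|z|^m|y|^{-m-2a}C^a_m(\cos\angle(z,y))$. For $|z|<|y|$, the generating function of the $C_m^a$ and Gegenbauer's addition theorem (Watson (1944), §11.41) state that

$$|z-y|^{-2a}=\sum_mh_m(z,y),\qquad k(z-y)=\sum_m\mathcal I_{a+m}(|z|)\,\mathcal K_{a+m}(|y|)\,h_m(z,y).$$

Since $h_m(z,\tau y)=\tau^{-m-2a}h_m(z,y)$, (6) and (16) yield

$$k(z-y)=T\Big[\,|\cdot-y|^{-2a}+\int_1^\infty|\cdot-\tau y|^{-2a}H(\tau,|y|)\,d\tau\Big](z).$$

For $y\notin\Omega$, the ray $\{\tau y:\tau\ge1\}$ avoids $\Omega$. Both sides are therefore real analytic in $z\in\Omega$, and the identity holds on all of $\Omega$. Integrate it against $\mu$. The inequality already proved justifies the use of Fubini's theorem.

(iii) If $e$ is a unit vector, $t\ge0$ and $te\in D$, then

$$|TF(te)-F(te)|\le C\int_0^t|F(xe)|\,dx.$$

The upper bound is immediate, and Gronwall's inequality gives the lower bound.

(iv) Let $V_R\mu$ be the restriction of $V\mu$ to $A_R$. If $y$ and $\tau y$ lie in $A_R$, then $\tau\le C_R$, and $|H(\tau,|y|)|\le C_R$ by (15). The iterate $V_R^j$ involves an integral over those $\tau_1,\dots,\tau_j\ge1$ with $\prod\tau_i\le C_R$. This set lies in the simplex $\sum(\tau_i-1)\le C_R$. Hence $\|V_R^j\|\le C_R^{2j}/j!$, and $\mu=\sum_j(-V_R)^j\mu_0$ has the required properties. □

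#### Proof of Lemma 5

Let $\kappa\le1$ and take $\delta$ from Lemma 2. Put

$$d_0=8\operatorname{diam}\Omega,\qquad R_1=d_0/\delta,\qquad N=\lceil\log(1/\varepsilon)\rceil.$$

For $m\ge0$, the function $W(\zeta)=e^{-d_0\zeta}(d_0\zeta)^m$ is bounded by $CR_1^m$ on $|\zeta|<1/\delta$. Apply Lemma 2 with $X\sim\text{Beta}(1,\gamma)$, for which $\mathbb EX^j=j!/(a)_j$. We obtain a measure $\nu$ such that $\int(1-\zeta x)^{-a}d\nu(x)$ and $W(\zeta)$ have the same Taylor coefficients up to order $N$. For $|\zeta|\le1/8$ they differ by at most

$$CR_1^mN^Ce^{\kappa N}8^{-N}\le CR_1^m\varepsilon.$$

Substitute $t=d_0\zeta$ and $y=d_0/x$, and multiply by $e^t$. This gives a measure $\mu_m$ on $[d_0,R_1]$ with $\|\mu_m\|\le CR_1^m\varepsilon^{-\kappa}$ and

$$\Big|\int e^{t-y}(y-t)^{-a}d\mu_m(y)-t^m\Big|\le CR_1^m\varepsilon,\qquad|t|\le\operatorname{diam}\Omega. \tag{17}$$

Let $u_m$ be the convolution of $\mu_m$ with the Gamma$(\gamma)$ density. That density is bounded and has Fourier transform $(1+i\xi)^{-\gamma}$. Thus $u_m$ vanishes for $t<d_0$, satisfies $\|u_m\|_\infty\le CR_1^m\varepsilon^{-\kappa}$, and

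$$(1-\partial_t^2)^\gamma u_m=\mu_m*\mathcal F^{-1}(1-i\xi)^\gamma.$$

By analytic continuation in the exponent, as in Lemma 4(i), $\mathcal F^{-1}(1-i\xi)^\gamma$ equals $e^t|t|^{-a}/\Gamma(-\gamma)$ for $t<0$. So for $t<d_0$ the last display is a non-zero constant times the integral in (17).

Put $t_\phi(z)=\operatorname{Re}(ze^{-i\phi})$. On functions of $t_\phi$, the operator $\Lambda$ acts as $(1-\partial_t^2)^\gamma$. After multiplying all $u_m$ by one fixed constant, Lemma 4(i) and (17) give

$$\|k*(u_m\circ t_\phi)-t_\phi^m\|_\Omega\le CR_1^m\varepsilon.$$

By the binomial theorem,

$$z^j\bar z^l=2^{j+l}\binom{j+l}{j}^{-1}\frac1{2\pi}\int_0^{2\pi}t_\phi(z)^{j+l}e^{i(j-l)\phi}d\phi.$$

Insert this into the series for $F$, replace $t_\phi^{j+l}$ by $u_{j+l}\circ t_\phi$, and take the real part. With $R_0=2R_1$, the resulting series converges uniformly to a function $u$ with the stated properties. □

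#### Proof of Lemma 6

Fix $j\ge0$ and tile the plane by squares of side $h=c2^{-j}$. Choose $c$ so small that every square meeting the support of $\chi$ lies in $\Omega$.

On such a square $Q$, the primitive of $g$ in both variables, started at a corner, is bounded by $\sqrt2\,\varepsilon h$. Integration by parts in each variable gives, for smooth $\phi$,

$$\Big|\int_Qg\phi\Big|\le C\varepsilon h\big(\|\phi\|_Q+h\|\nabla\phi\|_Q+h^2\|\partial_1\partial_2\phi\|_Q\big).$$

Take $\phi(y)=\chi(y)\phi_j(x-y)$, where $\phi_j$ is the kernel of $\Delta_j$. The bracket is then at most $C4^j(1+2^j\operatorname{dist}(x,Q))^{-3}$. Summing over the squares gives $\|\Delta_j(\chi g)\|_\infty\le C\varepsilon2^j$, that is, $\|\chi g\|_{\mathcal C^{-1}}\le C\varepsilon$.

We also have $\|\chi g\|_{\mathcal C^{s+\beta}}\le C$. Applying $\Lambda$ to both bounds, we obtain

$$\|\Delta_jv\|_\infty\le C\min\big(\varepsilon2^{j(1+\beta)},\,2^{-js}\big).$$

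This contains the first assertion, and summation over $j$ gives the second. □
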